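\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cond}{cond}

\title[The Trace Formula for the Ridgeless Estimator]{The Trace Formula for the Ridgeless Least Squares Estimator under Arbitrary Feature Distributions}
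\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lee and Lee showed that the variance of the ridgeless least squares estimator, averaged over a left-spherical design, depends on the covariance matrix of the regression errors only through its trace. They conjectured that this remains approximately true for other designs. We answer the question for i.i.d.\ features with an arbitrary distribution, and we do so for the variance conditional on the realized full-rank design. For every sample size $n\ge4$, every error covariance matrix and every bound $\kappa$ on the condition number of the features, we determine the worst-case mean relative error of the trace formula up to absolute constants. This gives necessary and sufficient conditions for the formula to hold uniformly over feature distributions. For autoregressive errors, the worst-case error is of order $n^{-1/2}+\min\{\kappa/n,1\}$. For the expected prediction variance, we obtain an exact correction factor and show that its range is governed by the Kantorovich constant.
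\end{abstract}

\maketitle

\section{Introduction}

The minimum $\ell_2$ norm (ridgeless) least squares estimator has become the standard model for studying why interpolation of noisy data can predict well \citep[see, e.g.,][]{BLLT,HMRT,TB}. One observes
\[
y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,
\]
with $x_i\in\R^p$ and $p>n$, and estimates $\beta$ by the shortest vector $\hat\beta$ that fits the data. Most of this theory takes the errors to be independent with a common variance.

\citet[Theorem 3.2]{LL} allowed an arbitrary error covariance matrix $\Omega$. Writing $X$ for the design matrix and $\Sigma$ for the second moment matrix of a test point, they proved that the variance component of prediction risk satisfies
\begin{equation}\label{eq:LL}
\E_X[\Var_\Sigma(\hat\beta\mid X)]=\frac{\Tr(\Omega)}{n}\,\E_X[\Tr((X^\top X)^\dagger\Sigma)],
\end{equation}
provided that $X$ is \emph{left-spherical}, meaning that $OX$ has the law of $X$ for every orthogonal $O$. We call \eqref{eq:LL} the \emph{trace formula}. They conjectured that it holds approximately without this symmetry.

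Two things restrict the use of \eqref{eq:LL}. First, by Maxwell's characterization of the normal law, a left-spherical matrix with i.i.d.\ rows is centered Gaussian. An intercept, a dummy variable or a skewed feature is therefore excluded. Second, a researcher has one design matrix, whereas \eqref{eq:LL} is an average over designs. That average can be infinite, or dominated by rare and nearly singular designs. This leads to two questions:
\begin{itemize}
\item For which error covariance matrices does the trace formula hold whatever the distribution of the features?
\item How accurate is it for the design that was actually drawn?
\end{itemize}

Several earlier papers treat dependent data or non-Gaussian features. The closest is \citet{AZP}, who derived proportional asymptotics for ridge regression with a general error covariance and a Gaussian design with separable covariance. \citet{MH} proved universality for linear transformations of a matrix with i.i.d.\ sub-Gaussian entries, and \citet{HYLA} studied heterogeneous and dependent Gaussian designs; both assume i.i.d.\ errors. \citet{HX} characterized the law of the ridgeless estimator and noted that their results extend to certain weakly dependent errors. Their non-Gaussian theory requires independent sub-Gaussian coordinates after whitening, a bounded condition number, and $p$ proportional to $n$. \citet{CL} and \citet{CLG} allowed arbitrary errors and bounded the risk up to constant factors. Our work differs in that it gives relative errors tending to zero with no model for the distribution of the features. In this generality the variance need not have a deterministic limit, so we compare it directly with the variance under uncorrelated errors on the same design.

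The main contribution of this paper is Theorem~\ref{thm:main}. It determines, up to absolute constants, the largest possible mean relative error of the trace formula \emph{conditional on $X$}, as an explicit function of $\Omega$, $n$ and the condition number $\kappa$ of $\Sigma$. The upper bound does not depend on $p$ and requires no symmetry, centering, density or higher moments. For errors with equal variances and bounded $\kappa$, the formula is uniformly valid if and only if $\|\Omega\|/\Tr(\Omega)\to0$. For a fixed autoregressive error process with nonzero coefficient, it is uniformly valid if and only if $\kappa=o(n)$. Thus the conjecture holds in an explicitly described range and fails outside it. Theorem~\ref{thm:mean} gives the exact counterpart of \eqref{eq:LL} for these designs, with an optimal constant. Theorem~\ref{thm:ill} removes or weakens the dependence on $\kappa$ under additional assumptions.

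Our analysis has limitations. The errors are independent of the design, as in \citet{LL}, and the feature vectors are conditionally i.i.d., which excludes general serial dependence in the features. The bounds concern the event that $X$ has full row rank. The lower bounds are worst-case statements over all dimensions $p>n$, and a particular distribution may behave better.

\section{The Framework under General Assumptions on Features}

Throughout, $p>n\ge4$, $X=[x_1,\dots,x_n]^\top\in\R^{n\times p}$, and $\hat\beta:=X^\dagger y$, where $\dagger$ is the Moore--Penrose inverse. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2:=v^\top Av$. The indicator vector of $S\subset\{1,\dots,n\}$ is $\one_S$, the all-ones vector is $\one$, and $J:=\one\one^\top$. For an event $F$, $\E[Z;F]$ denotes the integral of $Z$ over $F$.

\begin{assumption}\label{as:err}
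$y=X\beta+\varepsilon$, where $\varepsilon$ is independent of $X$, has mean zero, and has a finite positive definite covariance matrix $\Omega$.
\end{assumption}

\begin{assumption}\label{as:iid}
The rows $x_1,\dots,x_n$ are i.i.d.\ conditional on some random element $\xi$.
\end{assumption}

A constant $\xi$ gives i.i.d.\ sampling from any distribution, and a random $\xi$ allows shocks common to all rows. Let $W$ be $\Omega$ with its diagonal set to zero, and define
\[
\bar\omega:=\frac{\Tr(\Omega)}{n},\qquad D:=\frac{\one^\top\Omega\one}{\Tr(\Omega)}.
\]
The number $D$ is the design effect of \citet{Kish} for the sample mean of the errors. We use the following versions of the two examples in \citet{LL}.

\begin{example}[AR(1) Errors]\label{ex:ar}
$\Omega_{ij}=\bar\omega\phi^{|i-j|}$ with $|\phi|<1$.
\end{example}

\begin{example}[Clustered Errors]\label{ex:cl}
The sample is divided into clusters of size $n_0\ge2$. The errors have variance $\bar\omega$, correlation $\phi\in(0,1)$ within a cluster, and no correlation across clusters.
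\end{example}

For a positive definite matrix $A$, let $\Var_A(\hat\beta\mid X):=\Tr(\Cov(\hat\beta\mid X)A)$. Then
\begin{equation}\label{eq:bv}
\E[\|\hat\beta-\beta\|_A^2\mid X]=\|(I-X^\dagger X)\beta\|_A^2+\Var_A(\hat\beta\mid X).
\end{equation}
The choice $A=I$ gives the estimation risk $R_E(\hat\beta\mid X)$. The choice $A=\Sigma:=\E[x_1x_1^\top]$ gives the prediction risk $R_P(\hat\beta\mid X)$. In statements about prediction, $\Sigma$ is finite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and $\cond(\Sigma):=\lambda_1/\lambda_p$.

On the event $\cE:=\{\rank(X)=n\}$, our object of study is the ratio
\[
\rho_A:=\frac{\Var_A(\hat\beta\mid X)}{\bar\omega\,\Tr((X^\top X)^\dagger A)}.
\]
The trace formula is accurate for the realized design when $\rho_A$ is close to one. For the lower bounds, let $\cP_\kappa$ be the class of designs with $n$ i.i.d.\ centered rows, in any dimension $p>n$, such that $\cond(\Sigma)\le\kappa$ and $\cE$ has probability one.

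\section{The Variance Components under Arbitrary Feature Distributions}

\subsection{The variance component of prediction risk}

On $\cE$, define
\[
H:=(XX^\top)^{-1},\quad M_A:=X^{\dagger\top}AX^\dagger,\quad Q_A:=\frac{M_A}{\Tr(M_A)},\quad L_A:=\one^\top Q_A\one.
\]
Then $M_I=H$, $\Var_A(\hat\beta\mid X)=\Tr(M_A\Omega)$ and $\Tr(M_A)=\Tr((X^\top X)^\dagger A)$. Hence $\rho_A=\Tr(Q_A\Omega)/\bar\omega$. The statistic $L_A\in[0,n]$ compares the cost of interpolating a constant vector with the cost of interpolating white noise. For $k\ge1$, put
\begin{equation}\label{eq:Psi}
\Psi_k(\Omega):=\frac1{\Tr(\Omega)}\left(\sum_{i=1}^n|\Omega_{ii}-\bar\omega|+\|W\|_F+\sqrt{\frac kn}\,\|W\one\|+\frac kn\,|\one^\top W\one|\right).
\end{equation}

\citet{LL} averaged over the orthogonal group. We follow their idea with the smaller group of permutations, using the classical second moment calculation of \citet{Daniels} and \citet{Mantel}. Permutations fix $\one$, so $L_A$ survives the averaging.

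\begin{lemma}\label{lem:perm}
Let Assumption~\ref{as:err} hold and let the rows of $X$ be exchangeable. Let $F\subset\cE$ be an event determined by $X$ and invariant under permutations of its rows. If $\E[L_A;F]\le k$ for some $k\ge1$, then
\[
\E[\,|\rho_A-1|;F\,]\le15\,\Psi_k(\Omega).
\]
\end{lemma}

Exchangeability alone permits $L_A$ to be close to $n$ (Remark~\ref{rem:exch}). The central step is the following self-normalized inequality. Its random denominator is what allows us to work conditionally on $X$ with no integrability assumption.

\begin{lemma}\label{lem:kernel}
Let Assumption~\ref{as:iid} hold and put $H_\lambda:=(XX^\top+\lambda I)^{-1}$. For all $\lambda>0$, $c\ge0$ and $i\ne j$,
\begin{equation}\label{eq:sign}
\E\left[\frac{(H_\lambda)_{ij}}{c+\Tr(H_\lambda)}\right]\le0.
\end{equation}
Consequently, for every $S\subset\{1,\dots,n\}$,
\begin{equation}\label{eq:self}
\E\left[\frac{\one_S^\top H\one_S}{\Tr(H)};\cE\right]\le\frac{|S|}{n}.
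\end{equation}
\end{lemma}

To reach prediction risk, we compare $M_A$ with the inverse Gram matrix of linearly transformed features. Let
\[
K(\kappa):=\frac{(\kappa+1)^2}{4\kappa}\in[1,\kappa]
\]
be the Kantorovich constant. The comparison uses the scalar inequality behind the matrix Kantorovich inequality \citep[see][]{MO}.

\begin{lemma}\label{lem:metric}
Suppose that $I\preceq A\preceq\kappa I$, and let $B:=(\kappa+1)I-A$. On $\cE$,
\[
\kappa\,(XBX^\top)^{-1}\preceq M_A\preceq\kappa K(\kappa)\,(XBX^\top)^{-1}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:err} hold, let $\kappa\ge1$, and put $k:=\min\{\kappa,n\}$.
\begin{enumerate}
\item[(i)] For every design that satisfies Assumption~\ref{as:iid} and $\cond(\Sigma)\le\kappa$,
\[
\E\left[\left|\frac{\Var_\Sigma(\hat\beta\mid X)}{\frac1n\Tr(\Omega)\Tr((X^\top X)^\dagger\Sigma)}-1\right|;\cE\right]\le15\,\Psi_k(\Omega).
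\]
The same holds with any fixed positive definite $A$ in place of $\Sigma$, if $\cond(A)\le\kappa$.
\item[(ii)] For every $n\ge4$, every $\kappa\ge1$ and every $\Omega$,
\[
\sup_{\cP_\kappa}\E|\rho_\Sigma-1|\ge\frac{1}{235}\,\Psi_k(\Omega).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of Proof]
Fix all rows but two. The negative of the ratio in \eqref{eq:sign} is then a positive semidefinite kernel in the two remaining rows, so it has a nonnegative mean. Applying \eqref{eq:self} to $XB^{1/2}$ and using Lemma~\ref{lem:metric} gives $\E[L_\Sigma;\cE]\le K(\kappa)$. Lemma~\ref{lem:perm} then yields (i).

For (ii), the first term of \eqref{eq:Psi} arises when one row is much shorter than the others. The other three terms arise from Gaussian designs with an intercept, for which $H$ has one, about $k/2$, or $n$ dominant eigenvalues, respectively. A rare contamination centers these designs and gives them the required $\Sigma$.
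\end{proof}

The first term of \eqref{eq:Psi} vanishes when the errors have equal variances. The proof also shows that it can be omitted for any $\Omega$ if $\rho_\Sigma$ is compared with $\sum_i\Omega_{ii}(Q_\Sigma)_{ii}/\bar\omega$, its value under uncorrelated errors with the same variances.

After averaging over $X$, the correction to \eqref{eq:LL} depends on $\Omega$ only through $D$. It has the form of the variance inflation factor of \citet{Moulton}.

\begin{theorem}\label{thm:mean}
Let Assumptions~\ref{as:err} and~\ref{as:iid} hold. Suppose that $\cond(\Sigma)\le\kappa$, that $\cE$ has probability one, and that $\E\Tr(H)<\infty$.
\begin{enumerate}
\item[(i)] There is a number $\theta\in[0,K(\kappa)]$, depending only on the law of $X$, such that for every $\Omega$,
\[
\E_X[\Var_\Sigma(\hat\beta\mid X)]=\left(1+\frac{(\theta-1)(D-1)}{n-1+\theta}\right)\frac{\Tr(\Omega)}n\,\E_X[\Tr((X^\top X)^\dagger\Sigma)].
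\]
\item[(ii)] Among designs in $\cP_\kappa$ with $\E\Tr(H)<\infty$, the infimum of $\theta$ is $0$. The supremum is at least $K(\kappa)-1/4$ for every $n$, and it tends to $K(\kappa)$ as $n\to\infty$ with $\kappa$ fixed.
\end{enumerate}
\end{theorem}

In particular, \eqref{eq:LL} holds with relative error $O(1/n)$ whenever $\kappa$ and $D$ are bounded. The identity in (i), apart from the bound on $\theta$, uses only exchangeability. If the law of $X$ is also invariant under sign changes of individual rows, then $\E M_\Sigma$ is diagonal and $\theta=1$. This recovers \eqref{eq:LL} for left-spherical designs. All proofs are in the appendix.

\begin{remark}\label{rem:exch}
Exchangeability cannot replace Assumption~\ref{as:iid} in Theorem~\ref{thm:main}. Let $X=\Gamma^{1/2}Z$, where $Z$ has i.i.d.\ standard normal entries and $\Gamma=I-(1-\delta)J/n$. The rows are exchangeable and $\cond(\Sigma)=1$. Since $H=\Gamma^{-1/2}(ZZ^\top)^{-1}\Gamma^{-1/2}$, we have $Q_\Sigma\to J/n$ as $\delta\searrow0$. Thus $L_\Sigma\to n$ and $\rho_\Sigma\to D$.
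\end{remark}

\subsection{The variance component of estimation risk}

For estimation risk the weight matrix is $I$, so the features need no moments at all.

\begin{corollary}\label{cor:est}
Under Assumptions~\ref{as:err} and~\ref{as:iid}, $\E[\,|\rho_I-1|;\cE\,]\le15\,\Psi_1(\Omega)$. The supremum of the left side over i.i.d.\ designs is at least $\Psi_1(\Omega)/235$.
\end{corollary}

This is Theorem~\ref{thm:main} with $A=I$ and $\kappa=1$, because $\rho_\Sigma=\rho_I$ on $\cP_1$.

\subsection{Ill-conditioned features}

By Theorem~\ref{thm:main}(ii), the dependence on $\kappa$ can be improved only under further assumptions. We give two. The second is a small-ball condition, which we use by the method of \citet{KM}.

\begin{theorem}\label{thm:ill}
Let Assumption~\ref{as:err} hold, and let $\cond(\Sigma)$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that the law of $X$ is invariant under permutations and sign changes of its rows, as it is for every left-spherical design. Then $\E[\,|\rho_\Sigma-1|;\cE\,]\le15\,\Psi_1(\Omega)$.
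\item[(ii)] Suppose that the rows are i.i.d.\ and that $\E\min\{|x_1^\top v|,1\}\ge\eta>0$ whenever $\|v\|_\Sigma=1$. Put
\[
m:=\lfloor n/2\rfloor,\qquad j:=\lfloor\eta^2m/100\rfloor,\qquad \mu:=\frac{100}{\eta^2m}\sum_{i>j}\lambda_i.
\]
For $\ell\ge1$, let $F_\ell:=\cE\cap\{\mu\Tr(H)\le\ell\Tr(M_\Sigma)\}$. Then
\[
\E[\,|\rho_\Sigma-1|;F_\ell\,]\le15\,\Psi_k(\Omega)\quad\text{with}\quad k=\min\{n,\ 2\ell+2ne^{-\eta^2m/2}\}.
\]
Moreover, $F_\ell=\cE$ when $\ell\ge\mu/\lambda_p$.
\end{enumerate}
\end{theorem}

If $p\le\gamma n$, then $\mu/\lambda_p\le300\gamma\eta^{-2}\lambda_{j+1}/\lambda_p$. For fixed $\gamma$ and $\eta$, part (ii) therefore replaces $\cond(\Sigma)$ by a constant multiple of $\lambda_{j+1}/\lambda_p$, where $j$ is proportional to $n$. The leading $j$ eigenvalues, such as those produced by strong factors or a nonzero mean, may be arbitrarily large.

\subsection{Examples}

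\subsubsection{AR(1) Errors}
Fix $\phi\ne0$ in Example~\ref{ex:ar}. As $n\to\infty$,
\[
\frac{\|W\|_F^2}{n\bar\omega^2}\to\frac{2\phi^2}{1-\phi^2},\qquad \frac{\|W\one\|}{\bar\omega}=O(\sqrt n),\qquad\frac{\one^\top W\one}{n\bar\omega}\to\frac{2\phi}{1-\phi}.
\]
The worst-case mean relative error is therefore of exact order $n^{-1/2}+\min\{\kappa/n,1\}$ for prediction and $n^{-1/2}$ for estimation.

\subsubsection{Clustered Errors}
In Example~\ref{ex:cl},
\[
\Psi_k(\Omega)=\phi\left(\sqrt{\frac{n_0-1}{n}}+(\sqrt k+k)\,\frac{n_0-1}{n}\right).
\]
For fixed $\phi$, the trace formula is uniformly valid for estimation if and only if the number of clusters $n/n_0$ diverges. It is uniformly valid for prediction if and only if $\kappa=o(n/n_0)$.

\section{The Bias Components and the Total Risks}

\subsection{Finite-sample comparison of the risks}

The bias term in \eqref{eq:bv} is nonnegative and does not involve $\Omega$. Let $R_P^0$ and $R_E^0$ be the conditional risks on the same design when $\Omega$ is replaced by $\bar\omega I$. On $\cE$ we then have $|R_P/R_P^0-1|\le|\rho_\Sigma-1|$ and $|R_E/R_E^0-1|\le|\rho_I-1|$, which proves the following.

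\begin{corollary}\label{cor:risk}
Under Assumptions~\ref{as:err} and~\ref{as:iid}, for every $\beta$ and with $k=\min\{\cond(\Sigma),n\}$,
\[
\E\left[\left|\frac{R_P(\hat\beta\mid X)}{R_P^0}-1\right|;\cE\right]\le15\,\Psi_k(\Omega),\qquad
\E\left[\left|\frac{R_E(\hat\beta\mid X)}{R_E^0}-1\right|;\cE\right]\le15\,\Psi_1(\Omega).
\]
\end{corollary}

\subsection{Asymptotic analysis}

Now let $n\to\infty$, with $\Omega$ and $\kappa$ depending on $n$ in any way.

\begin{corollary}\label{cor:iff}
We have $\sup_{\cP_\kappa}\E|\rho_\Sigma-1|\to0$ if and only if
\begin{equation}\label{eq:iff}
\frac1n\sum_{i=1}^n\left|\frac{\Omega_{ii}}{\bar\omega}-1\right|\to0,\qquad\frac{\|\Omega\|}{\Tr(\Omega)}\to0,\qquad\min\left\{\frac\kappa n,1\right\}|D-1|\to0.
\end{equation}
For bounded $\kappa$, the third condition follows from the second.
\end{corollary}

Suppose that \eqref{eq:iff} holds and that the probability of $\cE$ tends to one. By Corollary~\ref{cor:risk}, every limit in probability of the conditional risk established for i.i.d.\ features and errors, such as those in \citet{HMRT}, then extends to errors with covariance $\Omega$. One replaces the common error variance by $\bar\omega$.

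\appendix

\section{Proofs of the upper bounds}

In both appendices we rescale $\Omega$ so that $\bar\omega=1$. We put $e:=\one/\sqrt n$ and $C:=I-ee^\top$, and write $\Psi_k(\Omega)=T_0+T_1+T_2+T_3$, where
\[
T_0=\frac1n\sum_i|\Omega_{ii}-1|,\quad T_1=\frac{\|W\|_F}{n},\quad T_2=\frac{\sqrt k\,\|W\one\|}{n^{3/2}},\quad T_3=\frac{k\,|\one^\top W\one|}{n^2}.
\]
For orthogonal $O$, replacing $X$ by $OX$ replaces $M_A$ by $OM_AO^\top$. Multiplying $A$ by a positive scalar leaves $Q_A$ unchanged.

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
We have $\rho_A-1=\sum_i(\Omega_{ii}-1)(Q_A)_{ii}+\Tr(Q_AW)$. Exchangeability gives $\E[(Q_A)_{ii};F]\le1/n$, so
\begin{equation}\label{eq:diag}
\E\Big[\Big|\sum_i(\Omega_{ii}-1)(Q_A)_{ii}\Big|;F\Big]\le T_0.
\end{equation}

For the other term, fix a positive semidefinite $Q$ of trace one and put $L=\one^\top Q\one$. Obtain $Q'$ from $Q$ by setting the diagonal to zero and subtracting from the off-diagonal entries their average. Obtain $W'$ from $W$ in the same way. For a uniform random permutation $\pi$,
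\[
\sum_{i\ne j}W_{ij}Q_{\pi(i)\pi(j)}=Z+\frac{(L-1)\,\one^\top W\one}{n(n-1)},\qquad Z:=\sum_{i\ne j}W'_{ij}Q'_{\pi(i)\pi(j)}.
\]
Let $f=\|Q'\|_F^2$, $h=\|Q'\one\|^2$ and $(n)_r=n(n-1)\cdots(n-r+1)$. The entries of $Q'$ sum to zero. Hence the expected product of two permuted entries whose index pairs share two, one or no indices is, respectively,
\[
c_2=\frac f{(n)_2},\qquad c_1=\frac{h-f}{(n)_3},\qquad c_0=\frac{2f-4h}{(n)_4}.
\]
In the expansion of $Z^2$, the total coefficients of these three cases are $2\|W'\|_F^2$, $4(\|W'\one\|^2-\|W'\|_F^2)$ and $2\|W'\|_F^2-4\|W'\one\|^2$. Therefore
\[
\E_\pi Z^2=2\|W'\|_F^2(c_2-2c_1+c_0)+4\|W'\one\|^2(c_1-c_0),
\]
where
\[
c_2-2c_1+c_0=\frac{f}{n(n-3)}-\frac{2h}{n(n-2)(n-3)},\qquad c_1-c_0=\frac{(n+1)h-(n-1)f}{(n)_4}.
\]
Centering does not increase Euclidean norms, so $\|W'\|_F\le\|W\|_F$, $\|W'\one\|\le\|W\one\|$ and $f\le\|Q\|_F^2\le1$. Since $Q^2\preceq Q$, we also have
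\[
\sqrt h\le\|Q\one\|+\Big(\sum_iQ_{ii}^2\Big)^{1/2}\le\sqrt L+1.
\]
For $n\ge4$, we have $1/(n(n-3))\le4/n^2$ and $(n+1)/(n)_4\le14/n^3$. It follows that
\[
\E_\pi\Big|\sum_{i\ne j}W_{ij}Q_{\pi(i)\pi(j)}\Big|\le\frac{\sqrt8\,\|W\|_F}n+\frac{2\sqrt{14}\,(1+\sqrt L)\|W\one\|}{n^{3/2}}+\frac{4(1+L)|\one^\top W\one|}{3n^2}.
\]
Take $Q=Q_A$ and integrate over $F$. By exchangeability and the invariance of $F$, the left side becomes $\E[\,|\Tr(Q_AW)|;F\,]$. Moreover, $\E[1+\sqrt{L_A};F]\le2\sqrt k$ and $\E[1+L_A;F]\le2k$. The right side is thus at most $3T_1+15T_2+3T_3$. Adding \eqref{eq:diag} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Call a symmetric function of $(x,x')\in\R^p\times\R^p$ a \emph{positive kernel} if all its finite Gram matrices are positive semidefinite. This class is closed under products, nonnegative mixtures and pointwise limits \citep[Chapter 3]{BCR}. A bounded measurable positive kernel $\Phi$ has $\E\Phi(z_1,z_2)\ge0$ for i.i.d.\ $z_1,z_2,\dots$. To see this, take expectations in $N^{-2}\sum_{i,j\le N}\Phi(z_i,z_j)\ge0$ and let $N\to\infty$.

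It suffices to treat $(i,j)=(1,2)$. Condition on $\xi$ and $Y:=[x_3,\dots,x_n]^\top$, so that $x_1$ and $x_2$ are i.i.d. Let $\Phi(x,x')$ be the value of $-(H_\lambda)_{12}/(c+\Tr(H_\lambda))$ when the first two rows are $x$ and $x'$. Then $|\Phi|\le1$ everywhere, and we need only show that $\Phi$ is a positive kernel.

Put $\Gamma=YY^\top+\lambda I$ and $\tilde c=c+\Tr(\Gamma^{-1})$. The functions
\[
a(x,x')=x^\top(I-Y^\top\Gamma^{-1}Y)x',\qquad b(x,x')=x^\top Y^\top\Gamma^{-2}Yx'
\]
are positive kernels, because $I-Y^\top\Gamma^{-1}Y=\lambda(Y^\top Y+\lambda I)^{-1}$. Write $s=\lambda+a(x,x)$ and $q=1+b(x,x)$, and let $s',q'$ be the same quantities at $x'$. By block inversion, the upper left $2\times2$ block of $H_\lambda$ is the inverse of $\left(\begin{smallmatrix}s&a\\a&s'\end{smallmatrix}\right)$, and
\[
c+\Tr(H_\lambda)=\tilde c+\Tr\left[\begin{pmatrix}s&a\\a&s'\end{pmatrix}^{-1}\begin{pmatrix}q&b\\b&q'\end{pmatrix}\right]=\tilde c+\frac{s'q+sq'-2ab}{ss'-a^2}.
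\]
Since $-(H_\lambda)_{12}=a/(ss'-a^2)$, we obtain
\[
\Phi=\frac a{u-v},\qquad u:=\tilde c\,ss'+s'q+sq',\qquad v:=\tilde c\,a^2+2ab.
\]
The function $v$ is a positive kernel. So is $1/u$: with $g=\tilde c/2+q/s>0$ and $g'=\tilde c/2+q'/s'$,
\[
\frac1u=\frac1{ss'(g+g')}=\int_0^\infty\frac{\exp(-tg)}{s}\,\frac{\exp(-tg')}{s'}\,dt.
\]
The Cauchy--Schwarz inequality gives $a^2<ss'$ and $b^2<qq'$. Hence $2|ab|<2\sqrt{ss'qq'}\le s'q+sq'$, and $|v|<u$. Thus
\[
\Phi=\sum_{r=0}^\infty a\,v^r\,u^{-r-1}
\]
is a pointwise convergent sum of positive kernels. This proves \eqref{eq:sign}.

Take $c=0$ and sum \eqref{eq:sign} over distinct $i,j\in S$. Since $\E[(H_\lambda)_{ii}/\Tr(H_\lambda)]=1/n$, we get $\E[\one_S^\top H_\lambda\one_S/\Tr(H_\lambda)]\le|S|/n$. The integrand is nonnegative, and $H_\lambda\to H$ on $\cE$ as $\lambda\searrow0$. Fatou's lemma gives \eqref{eq:self}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
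The matrix $U=X^\top H^{1/2}$ has orthonormal columns, so the eigenvalues of $V=U^\top AU$ lie in $[1,\kappa]$. From $X^\dagger=UH^{1/2}$ and $X=H^{-1/2}U^\top$,
\[
M_A=H^{1/2}VH^{1/2},\qquad(XBX^\top)^{-1}=H^{1/2}\big((\kappa+1)I-V\big)^{-1}H^{1/2}.
\]
Now apply $\kappa\le t(\kappa+1-t)\le(\kappa+1)^2/4$, valid for $t\in[1,\kappa]$, to the eigenvalues of $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Rescale $A$ so that $I\preceq A\preceq\kappa I$. The design $XB^{1/2}$ satisfies Assumption~\ref{as:iid} and has the same rank as $X$. Its inverse Gram matrix is $\tilde H:=(XBX^\top)^{-1}$. Lemma~\ref{lem:metric} gives $L_A\le K(\kappa)\,\one^\top\tilde H\one/\Tr(\tilde H)$, and \eqref{eq:self} then gives $\E[L_A;\cE]\le K(\kappa)\le\kappa$. Also $L_A\le n$. Apply Lemma~\ref{lem:perm} with $F=\cE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}(i)]
Let $A=\Sigma/\lambda_p$. By exchangeability, $\E M_A=v_0C+v_1ee^\top$ for some $v_0,v_1>0$. Define $\theta:=v_1/v_0$. Since $\Tr(\Omega)=n$ and $e^\top\Omega e=D$,
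\[
\E\Tr(M_A\Omega)=v_0\big(n+(\theta-1)D\big),\qquad\E\Tr(M_A)=v_0(n-1+\theta).
\]
Their ratio is the stated factor.

Let $\tilde H$ be as in the previous proof; it is integrable because $\tilde H\preceq H$. Apply \eqref{eq:sign} to $XB^{1/2}$, multiply by $c$, and let $c\to\infty$ and $\lambda\searrow0$. Dominated convergence gives $\E\tilde H_{12}\le0$. For a unit vector $w\perp e$, exchangeability therefore implies
\[
\E[e^\top\tilde He]=\E\tilde H_{11}+(n-1)\E\tilde H_{12}\le\E\tilde H_{11}-\E\tilde H_{12}=\E[w^\top\tilde Hw].
\]
By Lemma~\ref{lem:metric}, $v_1\le\kappa K(\kappa)\E[e^\top\tilde He]\le\kappa K(\kappa)\E[w^\top\tilde Hw]\le K(\kappa)v_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ill}]
In (i), changing the sign of row $i$ changes the sign of $(Q_\Sigma)_{ii'}$ for $i'\ne i$ and preserves $\cE$. Hence $\E[L_\Sigma;\cE]\le1$, and Lemma~\ref{lem:perm} applies.

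In (ii), the choice of $\mu$ gives
\[
d_\mu:=\Tr(\Sigma(\Sigma+\mu I)^{-1})\le j+\mu^{-1}\sum_{i>j}\lambda_i\le\eta^2m/50.
\]
We claim that, with probability at least $1-\exp(-\eta^2m/2)$,
\begin{equation}\label{eq:null}
\|v\|_\Sigma^2\le\mu\|v\|^2\quad\text{for every $v$ orthogonal to $x_1,\dots,x_m$.}
\end{equation}
Let $\mathcal V=\{v:\|v\|_\Sigma=1,\ \mu\|v\|^2\le1\}$. If \eqref{eq:null} fails, some $v\in\mathcal V$ is orthogonal to $x_1,\dots,x_m$, so we may assume that $\mathcal V$ is nonempty. With $\psi(t)=\min\{|t|,1\}$, failure then implies
\[
Z:=\sup_{v\in\mathcal V}\Big(\E\psi(x_1^\top v)-\frac1m\sum_{i\le m}\psi(x_i^\top v)\Big)\ge\eta.
\]
We use the symmetrization, contraction and bounded differences inequalities \citep[see][]{BLM}. The function $\psi$ is $1$-Lipschitz with $\psi(0)=0$, and $\|v\|^2_{\Sigma+\mu I}\le2$ on $\mathcal V$. With independent uniform signs $\sigma_i$, the first two inequalities give
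\[
\E Z\le\frac2m\,\E\sup_{v\in\mathcal V}\sum_{i\le m}\sigma_ix_i^\top v\le\frac{2\sqrt2}m\,\E\Big\|(\Sigma+\mu I)^{-1/2}\sum_{i\le m}\sigma_ix_i\Big\|\le2\sqrt{\frac{2d_\mu}m}\le\frac{2\eta}5.
\]
Changing one row changes $Z$ by at most $1/m$, so $\Pr(Z\ge\E Z+\eta/2)\le\exp(-\eta^2m/2)$. This proves the claim.

Let $S=\{1,\dots,m\}$. On $\cE$ we have $XX^\dagger=I$. Thus $X^\dagger\one_S$ is orthogonal to the rows in $S^c$, and $X^\dagger\one_{S^c}$ is orthogonal to the rows in $S$. Apply the claim to $S$ and to $m$ rows of $S^c$. On $\cE$, outside an event of probability at most $2\exp(-\eta^2m/2)$,
\[
\one^\top M_\Sigma\one\le2\|X^\dagger\one_S\|_\Sigma^2+2\|X^\dagger\one_{S^c}\|_\Sigma^2\le2\mu\big(\one_S^\top H\one_S+\one_{S^c}^\top H\one_{S^c}\big).
\]
On $F_\ell$ we have $\mu/\Tr(M_\Sigma)\le\ell/\Tr(H)$. Using \eqref{eq:self}, and $L_\Sigma\le n$ on the exceptional event, we obtain $\E[L_\Sigma;F_\ell]\le2\ell+2n\exp(-\eta^2m/2)$. The event $F_\ell$ is permutation invariant, so Lemma~\ref{lem:perm} applies. The last assertion follows from $M_\Sigma\succeq\lambda_pH$.
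\end{proof}

\section{Proofs of the lower bounds and of Corollary~\ref{cor:iff}}

We first show how to center a design and make $\Sigma$ proportional to a prescribed $A\succ0$. Let $\nu$ be a law on $\R^p$ with mean $m_\nu$ and finite second moment matrix $\Sigma_\nu$, such that $n$ independent draws are almost surely linearly independent. For $\delta\in(0,1)$, define
\begin{equation}\label{eq:mix}
\begin{gathered}
\nu_\delta:=(1-\delta)\nu+\delta N(m_\delta,V_\delta),\\
m_\delta:=-\frac{1-\delta}\delta\,m_\nu,\qquad V_\delta:=\frac{cA-(1-\delta)\Sigma_\nu}\delta-m_\delta m_\delta^\top,
\end{gathered}
\end{equation}
where $c$ is large enough that $V_\delta\succeq I$. Then $\nu_\delta$ has mean zero and second moment matrix $cA$. A nondegenerate Gaussian vector avoids any given proper subspace, so $n$ draws from $\nu_\delta$ are also almost surely linearly independent. If $\cond(A)\le\kappa$, the resulting design belongs to $\cP_\kappa$ and has $Q_\Sigma=Q_A$. It can be coupled to equal the design drawn from $\nu$ with probability at least $(1-\delta)^n$.

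\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\cN:=\sup_{\cP_\kappa}\E|\rho_\Sigma-1|$ and $\cN_W:=\sup_{\cP_\kappa}\E|\Tr(Q_\Sigma W)|$. For fixed $\Omega$, both integrands are bounded continuous functions of $Q_\Sigma$. This justifies the limits below.

\emph{Step 1: the diagonal term.} Let $x_i=\exp(-RU_i)z_i$, where the $U_i$ are uniform on $[0,1]$, the $z_i$ are $N(0,I_{n+1})$, and all are independent. This design belongs to $\cP_1$, and
\[
H_{ij}=\exp(RU_i+RU_j)\,\big((ZZ^\top)^{-1}\big)_{ij},\qquad Z=[z_1,\dots,z_n]^\top.
\]
As $R\to\infty$, $Q_\Sigma$ tends to the projection onto the coordinate with the largest $U_i$, which is uniformly distributed. Hence $\cN\ge T_0$. By \eqref{eq:diag}, $\cN_W\le\cN+T_0\le2\cN$. It remains to prove
\begin{equation}\label{eq:goal}
T_1+T_2+T_3\le117\,\cN_W,
\end{equation}
for then $\Psi_k(\Omega)\le235\,\cN$.

\emph{Step 2: a family of designs.} Fix $r\in\{1,\dots,n\}$ and $t\ge0$. For $d\ge n$, let
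\[
x_i=(t,\,Rg_i,\,z_i)\in\R\times\R^{n-r}\times\R^d,\qquad A=\diag(\kappa,1,\dots,1),
\]
with independent $g_i\sim N(0,I_{n-r})$ and $z_i\sim N(0,I_d/d)$. If $G$ and $Z$ have rows $g_i^\top$ and $z_i^\top$, then
\[
XX^\top=t^2J+R^2GG^\top+ZZ^\top,\qquad M_A=H+(\kappa-1)t^2HJH.
\]
Let $d\to\infty$, so that $ZZ^\top\to I$ in probability, and then let $R\to\infty$. The matrix $(I+R^2GG^\top)^{-1}$ tends to the orthogonal projection $P$ onto the null space of $G^\top$, a uniformly distributed subspace of dimension $r$. Put
\[
\tau:=t^2\one^\top P\one,\qquad u:=\frac{P\one}{\|P\one\|},\qquad\vartheta(\tau):=\frac{1+\kappa\tau}{(1+\tau)^2}.
\]
By the Sherman--Morrison formula, $H\to P-\frac{\tau}{1+\tau}uu^\top$ and $H\one\to P\one/(1+\tau)$. Consequently,
\[
Q_A\to Q_*:=\frac{P+(\vartheta(\tau)-1)uu^\top}{r-1+\vartheta(\tau)}.
\]
Applying \eqref{eq:mix} with $\delta\searrow0$ for each $d$ and $R$, we conclude that $\cN_W\ge\E|\Tr(Q_*W)|$ for all $r$ and $t$.

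\emph{Step 3: the term $T_1$.} Take $r=1$ and $t=0$. Then $Q_*$ has the law of $gg^\top/\|g\|^2$ with $g\sim N(0,I_n)$. The norm and the direction of $g$ are independent, so $\E|\Tr(Q_*W)|=\E|Y|/n$, where $Y=g^\top Wg$. Since $\Tr(W)=0$,
\[
\E Y^2=2\|W\|_F^2,\qquad\E Y^4=12\|W\|_F^4+48\Tr(W^4)\le60\|W\|_F^4.
\]
H\"older's inequality $(\E Y^2)^3\le(\E|Y|)^2\,\E Y^4$ gives $\E|Y|\ge\|W\|_F/3$. Thus $T_1\le3\cN_W$.

We always have $T_2\le\sqrt k\,T_1$ and $T_3\le kT_1$. If $k<32$, then $T_1+T_2+T_3\le39T_1$, which proves \eqref{eq:goal}. From now on, let $k\ge32$.

\emph{Step 4: the term $T_3$.} Take $r=n$ and $t^2=1/n$. Then $P=I$, $u=e$ and $\vartheta(\tau)=(\kappa+1)/4$. Therefore
\[
\cN_W\ge\frac{\kappa-3}{4n+\kappa-3}\cdot\frac{|\one^\top W\one|}n\ge\frac{k-3}{5n}\cdot\frac{|\one^\top W\one|}n\ge\frac{T_3}6.
\]

\emph{Step 5: the term $T_2$.} Take $r=\lfloor k/2\rfloor\ge16$ and $t^2=1/r$. The orthogonal matrix $O=ee^\top-C$ fixes $\one$, so $OQ_*O$ has the law of $Q_*$. Moreover, $\Tr((Q_*-OQ_*O)W)=4e^\top WCQ_*e$. Since $uu^\top e=Pe$, the triangle inequality gives
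\begin{equation}\label{eq:odd}
\cN_W\ge2\,\E|e^\top WCQ_*e|=2\,\E\left[\frac{\vartheta(\tau)}{r-1+\vartheta(\tau)}\,|e^\top WCPe|\right].
\end{equation}
The variable $b:=e^\top Pe$ has the $\mathrm{Beta}(r/2,(n-r)/2)$ law. Hence $\tau=nb/r$ has mean $1$ and variance at most $2/r\le1/8$. By Chebyshev's inequality, $\tau\in[1/2,3/2]$ with probability at least $1/2$. On that event, $\vartheta(\tau)\ge2\kappa/9\ge4r/9$ and $r/(2n)\le b\le3/4$, so
\[
\frac{\vartheta(\tau)}{r-1+\vartheta(\tau)}\ge\frac4{13},\qquad b(1-b)\ge\frac r{8n}\ge\frac k{18n}.
\]
The law of $P$ is invariant under orthogonal maps that fix $e$. Given $b$, the vector $CPe$ is therefore uniform on the sphere of radius $\sqrt{b(1-b)}$ in $e^\perp$. A coordinate of a uniform unit vector in dimension $n-1$ has mean absolute value at least $\sqrt{2/(\pi n)}$. Thus \eqref{eq:odd} yields
\[
\cN_W\ge\frac4{13}\sqrt{\frac k{18n}}\sqrt{\frac2{\pi n}}\,\|CWe\|\ge\frac{\sqrt k\,\|CW\one\|}{18\,n^{3/2}}.
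\]
Since $\|W\one\|\le\|CW\one\|+|\one^\top W\one|/\sqrt n$, we get $T_2\le18\cN_W+T_3\le24\cN_W$. Altogether $T_1+T_2+T_3\le33\cN_W$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}(ii)]
Work in $\R\times\R^d\times\R^d$ with $A=\diag(\kappa,I_d,\kappa I_d)$ and $z\sim N(0,I_d/d)$. We use two laws $\nu$:
\begin{enumerate}
\item[(a)] $x=(t,z,0)$ for a fixed $t\ge0$;
\item[(b)] $x=\kappa^{-1}(1,z,0)$ or $x=(-1,0,z)$, each with probability $1/2$.
\end{enumerate}
In each case, apply \eqref{eq:mix} with $\delta=1/d$ and let $d\to\infty$ with $n$ fixed.

We first check uniform integrability. Given its mixture component, $x_i$ is the sum of a Gaussian vector and an independent $N(0,I_d/(\kappa^2d))$ vector supported on a $d$-dimensional coordinate subspace. That subspace meets the orthogonal complement of the other rows in dimension at least $d-n+1$. Now $1/H_{ii}$ is the squared distance from $x_i$ to the span of the other rows. A noncentral chi-squared variable stochastically dominates the central one, so $1/H_{ii}$ stochastically dominates $\chi^2_{d-n+1}/(\kappa^2d)$. For $d>n+3$, it follows that
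\[
\E H_{ii}^2\le\frac{\kappa^4d^2}{(d-n-1)(d-n-3)}.
\]
Since $M_A\preceq\kappa H$, the matrices $M_A=H(XAX^\top)H$ are bounded in $L^2$. Their expectations therefore converge to that of their limit in distribution, which we call $M_*$.

In case (a), $XX^\top\to I+t^2J$ and $XAX^\top\to I+\kappa t^2J$. Thus $M_*=C+\vartheta(\tau)ee^\top$ with $\tau=nt^2$, and $\theta\to\vartheta(\tau)$. Letting $\tau\to\infty$ shows that the infimum of $\theta$ is zero. If $\kappa\le2$, then $\vartheta(0)=1\ge K(\kappa)-1/4$. If $\kappa>2$, then
\[
\vartheta(1-2/\kappa)=\frac{\kappa+1}4+\frac1{4(\kappa-1)}\ge K(\kappa)-\frac14.
\]

In case (b), let $(s_i,f_i,\alpha_i)$ equal $(1,\kappa,1)$ for a row of the first type and $(-1,1,\kappa)$ for a row of the second type. With $F=\diag(f_i)$ and $V=(I+ss^\top)^{-1}=I-ss^\top/(n+1)$,
\[
M_*=FV\big(\kappa ss^\top+\diag(\alpha_i)\big)VF.
\]
This matrix has norm at most $\kappa^3$ and differs from $\diag(\alpha_if_i^2)$ by a matrix of rank at most two. Now let $n\to\infty$. Then $\E\Tr(M_*)/n\to\kappa(\kappa+1)/2$. By the law of large numbers, $s^\top Vf=s^\top f/(n+1)\to(\kappa-1)/2$. Hence the entries of $Vf=f-s\,(s^\top f)/(n+1)$ tend uniformly to $(\kappa+1)/2$. Bounded convergence gives
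\[
\E[e^\top M_*e]=\frac1n\,\E\Big[\kappa(s^\top Vf)^2+\sum_i\alpha_i(Vf)_i^2\Big]\to\frac{(\kappa+1)^3}8.
\]
In the notation of the proof of part (i), $v_1\to(\kappa+1)^3/8$ and $v_0\to\kappa(\kappa+1)/2$. Thus $\theta\to K(\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
By Theorem~\ref{thm:main}, the supremum tends to zero if and only if $\Psi_k(\Omega)\to0$. The first and third quantities in \eqref{eq:iff} are $T_0$ and $T_3$. Let $\zeta=\|\Omega\|/n$ be the second. Since $\zeta\le1/n+T_0+T_1$, the conditions are necessary.

Conversely, $\|\Omega\|_F^2\le n\|\Omega\|$ and $\|\Omega\one\|^2\le nD\|\Omega\|$. Together with $\|W\one\|\le\|\Omega\one\|+\|\Omega\|_F$ and $k\le n$, these give
\[
T_1\le\sqrt\zeta,\qquad T_2\le\sqrt\zeta\,\big(\sqrt{kD/n}+1\big)\le\sqrt\zeta\,\big(\sqrt{1+T_3}+1\big).
\]
The conditions are therefore sufficient. Finally, $D\le n\zeta$ implies $T_3\le\kappa(\zeta+1/n)$, which proves the last assertion.
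\end{proof}

\end{document}
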